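\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bF}{\mathbf F}
\newcommand{\bI}{\mathbf I}
\newcommand{\bO}{\mathbf O}
\newcommand{\bP}{\mathbf P}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\ba}{\mathbf a}
\newcommand{\bw}{\mathbf w}
\newcommand{\bdel}{\boldsymbol\delta}
\newcommand{\bet}{\boldsymbol\eta}
\newcommand{\btau}{\boldsymbol\tau}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
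\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Error Bounds for Longitudinal Network Estimation via Adaptive Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A longitudinal network records the times at which pairs of nodes interact. Zhang and Wang estimate it by projected gradient descent on a Poisson tensor model, and their theory rests on an error bound for the iterates under a generic partition of time. We give a short, self-contained proof of this bound. The Tucker product and the three Gram matrices in the penalty are treated as a single polynomial map, so that the proof reduces to a polar decomposition and one Taylor expansion. The printed theorem omits a condition on the initializer and is false without one. We prove it for every warm start, and for an explicit data-driven start that needs no further assumption. The same argument yields the bounds for equally spaced and adaptively merged intervals, without logarithmic factors and without separating intensity regimes.
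\end{abstract}

\section{Introduction}

A longitudinal network is a stream of instantaneous edges among a fixed set of nodes. Almost no edges are present at any one moment, so estimation requires pooling them over time. \citet{ZW} pool over short intervals of equal length and fit a low-rank Poisson tensor model by projected gradient descent (PGD). They then merge neighboring intervals with similar fitted embeddings and fit again. Their main theorem (Theorem 1) bounds the error of every PGD iterate under a generic partition. Their other results, ending with the rate for the merged estimate (Theorem 4), are derived from it.

The difficulty is that the objective is nonconvex in four blocks of variables, which are identified only up to rotation. The closest earlier analysis, on which \citet{ZW} build, is Theorem 3.1 of \citet{HWZ}. It expands the updates of the factors and the core separately, estimates the penalty terms by hand, and recombines the cross terms through tensor perturbation lemmas. \citet{QWZ} remove the penalty by working on Stiefel manifolds, which gives a different algorithm. On the statistical side, the Poisson bounds of \citet{HWZ} and \citet{CLX} require a strong intensity. \citet{ZW} reach lower intensities by testing the noise only against incoherent tensors, a device also used by \citet{YZ}, and they distinguish three regimes.

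In this paper, we write the whole penalized objective as $h\circ G$. The polynomial map $G$ lists the Tucker product together with the three Gram residuals, and $h$ has a diagonal Hessian with entries of constant order. The likelihood and the penalty then need no separate treatment, and neither do the four updates. One polar decomposition per mode shows that $G$ controls the distance to the target. One Taylor expansion of $G$ turns this into a contraction.

Several ingredients are borrowed. Viewing low-rank recovery as a convex function of a smooth map, combined with an error bound, is familiar from \citet{CCD}. The passage from a gradient inequality to a contraction is that of \citet{CLS}. Our Lemma~\ref{lem:dist} is a version of Lemma E.2 of \citet{HWZ}, and we prove it directly. Measuring noise only along feasible directions is in the spirit of \citet{CW} and of the localization method in \citet[Chapter 13]{Wai}. The partition is analyzed by the usual comparison argument for penalized least squares change points; see \citet{Yao}.

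The paper makes three contributions. First, it proves the main theorem in Appendix~A using only calculus and linear algebra. Second, it identifies the missing condition on the initializer and shows that some such condition is necessary. Third, it deduces the remaining theorems of \citet{ZW}, in sharper form, from a single concentration lemma valid at every intensity. The version of their paper that we consulted does not include its appendix or supplement, so our comparison of proofs refers to \citet{HWZ}.

Section 2 recalls the model and the estimator, and Section 3 rewrites the algorithm. Section 4 states the results, with theorems numbered as in \citet{ZW}. Section 5 is a brief discussion, and all proofs are in the Appendix.

{\bf Notations.} The symbol $\|\cdot\|$ denotes the Euclidean (Frobenius) norm of a vector, matrix, tensor or tuple of these, and $\|\bU\|_{2\to\infty}$ is the largest row norm of $\bU$. Write $[\cS;\bU,\bV,\bW]=\cS\times_1\bU\times_2\bV\times_3\bW$, and let $\Psi_k$ be the mode-$k$ unfolding. For $\cS\in\R^{r_1\times r_2\times r_3}$, let $\underline\lambda(\cS)=\min_k\sigma_{r_k}(\Psi_k(\cS))$. The derivative of a map $G$ is $DG$, with adjoint $DG^*$. We write $a\preceq b$ for $a=O(b)$, $a\prec b$ for $a=o(b)$, and $a\asymp b$ for $a\preceq b\preceq a$. Further, $a\preceq_P b$ means that $a\le Cb$ with probability tending to one, and an array is $O(b)$ if its norm is. The constant $C$ may change from line to line. It depends only on the constants $\lambda_0,c_\cS,c_1,c_2,c_3$ below and on those implicit in the hypotheses.

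\section{The method}

\subsection{Poisson point process and tensor factorization}

There are $n_1$ out-nodes and $n_2$ in-nodes. The edges from $i$ to $j$ form a Poisson process on $[0,T)$ with intensity $\lambda_0e^{\theta_{ij}(t)}$, independently over pairs. Here
\[
\theta_{ij}(t)=\cS\times_1\mathbf u_i^\top\times_2\mathbf v_j^\top\times_3\bw(t)^\top
\]
for a core $\cS\in\R^{r_1\times r_2\times r_3}$ and embedding vectors $\mathbf u_i$, $\mathbf v_j$ and $\bw(t)$.

\subsection{Regularized likelihood estimation}

Let $\btau$ be a partition $0=\tau_0<\dots<\tau_{n_3}=T$, and put $N=n_1n_2n_3$. Let $\cY=(y_{ijk})$ count the edges from $i$ to $j$ in $[\tau_{k-1},\tau_k)$. The tensor $\cM=(m_{ijk})=[\cS;\bU,\bV,\bW]$ is fitted by minimizing
\begin{equation}\label{eq:obj}
-l(\cM;\btau)+\frac\gamma4\Big\{\Big\|\frac{\bU^\top\bU}{n_1}-\bI\Big\|^2+\Big\|\frac{\bV^\top\bV}{n_2}-\bI\Big\|^2+\Big\|\frac{\bW^\top\bW}{n_3}-\bI\Big\|^2\Big\},
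\end{equation}
where $l(\cM;\btau)=\sum_{i,j,k}\{m_{ijk}y_{ijk}-\lambda_0(\tau_k-\tau_{k-1})e^{m_{ijk}}\}$.

\subsection{Adaptive merging}

The first fit uses the grid $\bdel$ given by $\delta_l=lT/L$. Its temporal factor $\widehat\bW$ is normalized to $\widetilde\bW=\sqrt L\,\widehat\bW(\widehat\bW^\top\widehat\bW)^{-1/2}$, with rows $\widetilde\bw_l$. One then minimizes
\begin{equation}\label{eq:seg}
\frac1L\sum_{k=1}^K\sum_{l\in\cP_k}\|\widetilde\bw_l-\boldsymbol\mu_k\|^2+\nu_{nT}K
\end{equation}
over $K$ and over partitions of $\{1,\dots,L\}$ into consecutive blocks $\cP_1,\dots,\cP_K$, where $\boldsymbol\mu_k$ is the mean over $\cP_k$. A minimizer $(\widehat K,\widehat\cP)$ gives the endpoints $\widehat\eta_k=(T/L)\max\widehat\cP_k$, and the second fit uses the partition $\widehat\bet$.

\section{Computation}

Call $(\cS,\bU,\bV,\bW)$ \emph{feasible} if
\[
\|\cS\|\le c_\cS,\qquad\|\bU\|_{2\to\infty}\le c_1,\qquad\|\bV\|_{2\to\infty}\le c_2,\qquad\|\bW\|_{2\to\infty}\le c_3.
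\]
Call it \emph{normalized} if, in addition, $\bU^\top\bU=n_1\bI$, $\bV^\top\bV=n_2\bI$ and $\bW^\top\bW=n_3\bI$. Taking traces shows that $1\le r_k\le c_k^2$ whenever a normalized point exists, so the ranks are bounded.

The PGD algorithm of \citet{ZW} starts at a normalized point. Each iteration takes a simultaneous gradient step on \eqref{eq:obj}, with step sizes $\zeta,n_1\zeta,n_2\zeta,n_3\zeta$ for $\cS,\bU,\bV,\bW$, and projects onto the feasible set. Let $\cM^{(R)}_{\btau}$ be the tensor after $R$ iterations.

These step sizes become equal in the coordinates
\[
x=(\cS,\bU_1,\bU_2,\bU_3)=(\cS,\ \bU/\sqrt{n_1},\ \bV/\sqrt{n_2},\ \bW/\sqrt{n_3}).
\]
Let $\cC$ be the feasible set in these coordinates. It is compact, convex and symmetric, and $\|x\|\le C$ on it. For a scale $H>0$, define $\Phi(x)=[\cS;\bU_1,\bU_2,\bU_3]$ and
\begin{align*}
G(x)&=\big(\Phi(x),\ \bU_1^\top\bU_1-\bI,\ \bU_2^\top\bU_2-\bI,\ \bU_3^\top\bU_3-\bI\big),\\
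h(\cX,\bB_1,\bB_2,\bB_3)&=\frac1{NH}\Big\{-l(\sqrt N\cX;\btau)+\frac\gamma4\sum_{k=1}^3\|\bB_k\|^2\Big\}.
\end{align*}
The objective \eqref{eq:obj} equals $NH\,h(G(x))$. Hence, for $\zeta=c/(NH)$, the algorithm is exactly
\begin{equation}\label{eq:pgd}
x_{s+1}=\operatorname{Proj}_{\cC}\{x_s-c\nabla(h\circ G)(x_s)\},\qquad\cM^{(s)}_{\btau}=\sqrt N\,\Phi(x_s).
\end{equation}

We call a normalized initializer \emph{admissible} for a target tensor $\ol\cM$ if either
\begin{itemize}
\item[(i)] $\|\cM^{(0)}_{\btau}-\ol\cM\|\le b\sqrt N$, where $b$ is the constant in Theorem~\ref{thm:key}; or
\item[(ii)] it maximizes $l(\cdot;\btau)$ over all normalized points.
\end{itemize}
Condition (i) is the warm start of \citet[Theorem 3.1]{HWZ}. Choice (ii) exists by compactness and depends only on the data.

\section{Theory}

\subsection{The error bound for the PGD algorithm}

Let $\widetilde\cC$ be the set of tensors $[\cS;\bU_1,\bU_2,\bU_3]$ whose four arguments have unit Frobenius norm and satisfy $\|\bU_k\|_{2\to\infty}\le2c_kn_k^{-1/2}$ for at least two values of $k$. Following \citet{ZW}, define
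\[
\xi_{\btau}(\ol\cM)=\sup_{\cM\in\widetilde\cC}\big|\langle\nabla l(\ol\cM;\btau),\cM\rangle\big|.
\]

\begin{theorem}\label{thm:key}
Let $\ol\cM=[\ol\cS;\ol\bU,\ol\bV,\ol\bW]$, where $(\ol\cS,\ol\bU,\ol\bV,\ol\bW)$ is normalized and $\underline\lambda(\ol\cS)\succeq1$. Suppose that $\tau_k-\tau_{k-1}\asymp H$ uniformly in $k$, and that $\gamma\asymp NH$. Then there are constants $a,b,c_0,C>0$ with the following property. If $\zeta=c/(NH)$ with $0<c<c_0$, then $\kappa=ac$ lies in $(0,1)$, and for every admissible initializer and every $R\ge0$,
\begin{equation}\label{eq:main}
\frac1N\|\cM^{(R)}_{\btau}-\ol\cM\|^2\le C\Big\{\frac{\xi_{\btau}(\ol\cM)^2}{NH^2}+(1-\kappa)^R\Big\}.
\end{equation}
\end{theorem}

This is the bound in Theorem 1 of \citet{ZW}, for the same algorithm and the same $\xi_{\btau}$. It holds for every realization of the data, so their assumption $\xi_{\btau}(\ol\cM)\preceq_P\sqrt NH$ is not needed.

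\begin{remark}\label{rk:init}
The printed theorem asks only that the initializer be normalized. If this means that a suitable normalized initializer may be chosen, then choice (ii) proves it with no added hypothesis. If it means an arbitrary normalized initializer, the statement is false, as Appendix~C shows.
\end{remark}

The proof also gives one bound for Poisson tensor estimation at all intensities.

\begin{proposition}\label{prop:pca}
Let $\ol\cM$ be as in Theorem~\ref{thm:key}, and let $\cY$ have independent Poisson entries with means $Ie^{\ol m_{ijk}}$, where $I>0$ is arbitrary. Run PGD on $l(\cM)=\sum(m_{ijk}y_{ijk}-Ie^{m_{ijk}})$ as in Theorem~\ref{thm:key}, with $H=I$. With probability at least $1-e^{-(n_1+n_2+n_3)}$,
\[
\frac1N\|\cM^{(R)}-\ol\cM\|^2\preceq\frac{n_1+n_2+n_3}{NI}+(1-\kappa)^R.
\]
\end{proposition}

Proposition 1 of \citet{ZW} has this rate for $I\succ\log N$. For smaller $I$ it has extra logarithmic factors and requires $I\succ\log N/\min_kn_k$.

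\subsection{Error analysis based on equally spaced intervals}

From now on we adopt the model assumptions of \citet{ZW}. Let $n_1\asymp n_2\asymp n\to\infty$. The true parameters satisfy ${\bU^*}^\top\bU^*=n_1\bI$, ${\bV^*}^\top\bV^*=n_2\bI$ and $\int_0^T\bw^*(t)\bw^*(t)^\top dt=T\bI$. The core has full multilinear rank, which we understand uniformly in $n$, as Theorem~\ref{thm:key} requires: $\underline\lambda(\cS^*)\succeq1$.

The function $\bw^*$ equals $\bw_k^*$ on $[\eta_{k-1},\eta_k)$, where $0=\eta_0<\dots<\eta_{K_0}=T$. The shortest and longest of these intervals have lengths $d_{\min}T$ and $d_{\max}T$, with $d_{\min}\asymp d_{\max}\asymp1/K_0$. Finally, $\|\bU^*\|_{2\to\infty}\le c_1$, $\|\bV^*\|_{2\to\infty}\le c_2$, and
\begin{equation}\label{eq:slack}
\|\cS^*\|\le\frac{c_\cS}{\max\{2,(K_0d_{\min})^{-1/2}\}},\qquad
\max_k\|\bw_k^*\|\le\frac{c_3}{\max\{2,(K_0d_{\max})^{1/2}\}}.
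\end{equation}

Let $\bW^*_{\bdel}$ have rows $\bw^*(\delta_{l-1})$, and let $\bW^*_{\bet}$ have rows $\bw_k^*$. The targets of the two fits are $\cM^*_{\bdel}=[\cS^*;\bU^*,\bV^*,\bW^*_{\bdel}]$ and $\cM^*_{\bet}=[\cS^*;\bU^*,\bV^*,\bW^*_{\bet}]$. Each fit uses $\gamma\asymp n^2T$ and $\zeta=c/(n_1n_2T)$ for a small constant $c$. Its initializer is assumed admissible for its target with probability tending to one, which is automatic under choice (ii).

\begin{theorem}\label{thm:init}{\bf (Initial estimate)}
Under these assumptions,
\[
\frac1{n_1n_2L}\|\cM^{(R)}_{\bdel}-\cM^*_{\bdel}\|^2\preceq_P\frac1{nT}+\frac L{n^2T}+\frac{K_0}L+(1-\kappa)^R.
\]
\end{theorem}

The first two terms are the variance, the third is the bias from pooling, and the last is the optimization error. There is no restriction on the width $T/L$, and the bound implies all three cases of Theorem 2 of \citet{ZW}.

\subsection{Error analysis based on adaptively merged intervals}

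Suppose that $\rho=\min_{2\le k\le K_0}\|\bw^*_k-\bw^*_{k-1}\|\succeq1$. Let $r_{nT}$ be any deterministic sequence with
\begin{equation}\label{eq:r}
r_{nT}\succeq\frac1{nT}+\frac L{n^2T}+\frac{K_0}L+(1-\kappa)^{R_1},
\end{equation}
where $R_1$ is the number of iterations in the first fit. The sequence $r_{nT}$ of \citet{ZW} qualifies once $R_1$ is large enough for the optimization error to be dominated, as they take it to be.

\begin{theorem}\label{thm:part}{\bf (Consistency of partition)}
If $r_{nT}\prec\nu_{nT}\prec1/K_0$, then $\Pr(\widehat K=K_0)\to1$ and $\|\widehat\bet-\bet\|_\infty\preceq_PTr_{nT}$.
\end{theorem}

\begin{theorem}\label{thm:final}{\bf (Estimate after merging)}
Under the conditions of Theorem~\ref{thm:part},
\[
\frac1{n_1n_2K_0}\|\cM^{(R)}_{\widehat\bet}-\cM^*_{\bet}\|^2\preceq_P\frac1{nT}+\frac{K_0}{n^2T}+K_0^2r_{nT}^2+(1-\kappa)^R.
\]
\end{theorem}

The term $K_0^2r_{nT}^2$ is at most the bias term in each of the three cases of Theorem 4 of \citet{ZW}. Their lower bound on the interval length $d_{\min}T$ is not needed. Substituting $r_{nT}=1/(n\sqrt T)$ gives the following rates.

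\begin{corollary}\label{cor}
Let $K_0$ be fixed and $T\succeq1$. Take $L\asymp n\sqrt T$ and $\nu_{nT}=(n\sqrt T)^{-1/2}$, and run each fit for at least $\kappa^{-1}\log(nT)$ iterations. Then the errors in Theorems~\ref{thm:init} and~\ref{thm:final} are $\preceq_P1/(n\sqrt T)$ and $\preceq_P1/(nT)$, respectively.
\end{corollary}

\begin{remark}
In \citet{ZW}, merging improves the upper bound only when $T$ exceeds $n^{2/3}$ up to logarithmic factors. In Corollary~\ref{cor} it does so whenever $T\to\infty$.
\end{remark}

\section{Discussion}

Placing the Gram residuals inside $G$ reduces the analysis of PGD to a single inequality for $h\circ G$. Because the iterates are projected, the noise is tested only against tensors with bounded entries, and this is why the intensity regimes disappear. Two limitations remain. As in \citet{ZW}, and unlike \citet{HWZ}, we do not track how the constants depend on the ranks and the condition number. Also, choice (ii) is not claimed to be efficiently computable, and we do not address how to find a warm start in polynomial time.

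\appendix
\section*{Appendix A: Proof of Theorem \ref{thm:key}}

We use three elementary facts.
\begin{itemize}
\item[(F1)] The first two derivatives of $G$ have operator norm at most $C$ on $\cC$. This follows from the product rule, since the Frobenius norm of a matrix product or Tucker product is at most the product of the norms of its arguments.
\item[(F2)] For $x\in\cC$, the entries of $\sqrt N\Phi(x)$ are at most $c_\cS c_1c_2c_3$ in modulus. Consider the convex set on which $\sqrt N\cX$ obeys this bound. There the Hessian of $h$ is diagonal, with entries $\lambda_0e^{m_{ijk}}(\tau_k-\tau_{k-1})/H\asymp1$ and $\gamma/(2NH)\asymp1$.
\item[(F3)] If $\bB=\bO\bP$ is a polar decomposition, with $\bO^\top\bO=\bI$ and $\bP=(\bB^\top\bB)^{1/2}$, then $\|\bB-\bO\|=\|\bP-\bI\|\le\|\bB^\top\bB-\bI\|$. Indeed, $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$.
\end{itemize}

Let $\ol x=(\ol\cS,\ol\bU_1,\ol\bU_2,\ol\bU_3)$ be the rescaled target, and put $\ol\cX=\Phi(\ol x)$ and $\ol G=G(\ol x)=(\ol\cX,0,0,0)$. A \emph{rotation} of $\ol x$ is a point
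\[
y=\big([\ol\cS;\bO_1,\bO_2,\bO_3],\ \ol\bU_1\bO_1^\top,\ \ol\bU_2\bO_2^\top,\ \ol\bU_3\bO_3^\top\big)
\]
with each $\bO_k$ orthogonal. Every rotation lies in $\cC$ and has $G(y)=\ol G$. Let $d(x)$ be the distance from $x$ to the compact set of rotations.

\begin{lemma}\label{lem:dist}
For every $x\in\cC$, we have $d(x)\le C\|G(x)-\ol G\|$.
\end{lemma}

\begin{proof}
Put $\beta=\|G(x)-\ol G\|$ and fix $k$. With indices modulo 3, we have $\Psi_k(\Phi(x))=\bU_k\bA$, where $\bA=\Psi_k(\cS)(\bU_{k+2}\otimes\bU_{k+1})^\top=O(1)$. Likewise $\Psi_k(\ol\cX)=\ol\bU_k\ol\bA$. Since $\ol\bA\,\ol\bA^\top=\Psi_k(\ol\cS)\Psi_k(\ol\cS)^\top$ and $\underline\lambda(\ol\cS)\succeq1$, the matrix $\ol\bA$ has a right inverse $\ol\bA^+=O(1)$. The square matrix $\bB=\bA\ol\bA^+=O(1)$ satisfies
\[
\bU_k\bB-\ol\bU_k=\Psi_k(\Phi(x)-\ol\cX)\,\ol\bA^+=O(\beta).
\]
As $\bU_k^\top\bU_k=\bI+O(\beta)$, it follows that
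\[
\bB^\top\bB=(\bU_k\bB)^\top(\bU_k\bB)+O(\beta)=\bI+O(\beta).
\]
By (F3), $\bB=\bO_k+O(\beta)$ for an orthogonal $\bO_k$, and so $\bU_k=\ol\bU_k\bO_k^\top+O(\beta)$.

Let $(\cS',\bU_1',\bU_2',\bU_3')$ be the rotation given by $\bO_1,\bO_2,\bO_3$. Its factors have orthonormal columns and are within $O(\beta)$ of those of $x$. Therefore
\[
\|\cS-\cS'\|=\big\|[\cS;\bU_1',\bU_2',\bU_3']-\ol\cX\big\|\le\|\Phi(x)-\ol\cX\|+O(\beta)=O(\beta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Put $\cZ=\nabla l(\ol\cM;\btau)/(\sqrt NH)$, so that $\nabla h(\ol G)=(-\cZ,0,0,0)$. Step 1 shows that $\eps=C\xi_{\btau}(\ol\cM)/(\sqrt NH)$ satisfies
\begin{equation}\label{eq:noise}
|\langle\cZ,D\Phi(x)v\rangle|\le\eps\max\{\|v\|,\eps\}\qquad\text{for all }x\in\cC,\ v\in2\cC.
\end{equation}
Steps 2 and 3 show that every $\eps\ge0$ satisfying \eqref{eq:noise} gives
\begin{equation}\label{eq:dist}
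d(x_R)\le C\{\eps+(1-\kappa)^R\}.
\end{equation}
Then \eqref{eq:main} follows, since $\|\Phi(x_R)-\ol\cX\|\le Cd(x_R)$ by (F1).

\medskip
\emph{Step 1: the noise.} The tensor $D\Phi(x)v$ is a sum of four Tucker products. In each, one argument comes from $v$, and at least two matrices $\bU_k$ come from $x$. The inner product of such a term with $\cZ$ is affine in each row of these matrices. We may therefore replace the rows, one at a time, by rows of the full length $c_kn_k^{-1/2}$ without decreasing its modulus. After each argument is divided by its norm, these rows have length $n_k^{-1/2}\le2c_kn_k^{-1/2}$, so the term, if nonzero, lies in $\widetilde\cC$. Thus $|\langle\cZ,D\Phi(x)v\rangle|\le C\|v\|\xi_{\btau}(\ol\cM)/(\sqrt NH)$.

\medskip
\emph{Step 2: one iteration.} Let $x\in\cC$, let $y$ be a nearest rotation, and put $d=\|x-y\|$. By the chain rule,
\begin{equation}\label{eq:split}
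\nabla(h\circ G)(x)=g-D\Phi(x)^*\cZ,\qquad g=DG(x)^*w,\qquad w=\nabla h(G(x))-\nabla h(\ol G).
\end{equation}
By (F1) and (F2), $w$ and $g$ are $O(d)$. Taylor's formula gives $DG(x)(x-y)=G(x)-\ol G+O(d^2)$. Hence, by (F2) and Lemma~\ref{lem:dist}, there is a constant $a>0$ such that
\[
\langle g,x-y\rangle=\langle w,G(x)-\ol G\rangle+O(d^3)\ge2ad^2-Cd^3.
\]
Put $\kappa=ac$. If $c$ and $d$ are at most a small constant $c_0<1/a$, then
\[
\|x-cg-y\|^2\le\{1-4ac+Cc(c+d)\}d^2\le(1-\kappa)^2d^2.
\]
Let $x^+$ be the next iterate, and let $v=x^+-y\in2\cC$. The point $x^+$ is the projection of $z=x-cg+cD\Phi(x)^*\cZ$ onto a convex set containing $y$, so $\langle z-x^+,v\rangle\ge0$. Together with \eqref{eq:noise}, this gives
\[
\|v\|^2\le\langle z-y,v\rangle\le(1-\kappa)d\,\|v\|+c\,\eps\max\{\|v\|,\eps\}.
\]
Since $d(x^+)\le\|v\|$, we conclude that
\begin{equation}\label{eq:step}
d(x^+)\le\max\{\eps,\ (1-\kappa)d(x)+c\,\eps\}\qquad\text{whenever }d(x)\le c_0.
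\end{equation}

\emph{Step 3: induction.} Since $d$ is bounded on $\cC$, \eqref{eq:dist} is trivial unless $\eps$ is below a small constant of our choice. In particular, we may assume $A\eps\le c_0/2$, where $A=\max\{1,1/a\}$.

Lemma~\ref{lem:dist} gives $d(x_0)\le C\|\Phi(x_0)-\ol\cX\|$. Under (i), this is at most $Cb$. Under (ii), we have $h(G(x_0))\le h(\ol G)$, so (F2) gives
\[
\|\Phi(x_0)-\ol\cX\|^2\le C\langle\cZ,\Phi(x_0)-\Phi(\ol x)\rangle\le C\eps.
\]
The last inequality uses \eqref{eq:noise} and $\Phi(x)=D\Phi(x)(\cS,0,0,0)$. In both cases $d(x_0)\le c_0/2$ for small $b$ and $\eps$. Induction with \eqref{eq:step} now yields $d(x_s)\le(1-\kappa)^sd(x_0)+A\eps\le c_0$ for all $s$, which proves \eqref{eq:dist}.
\end{proof}

\section*{Appendix B: Proofs of the statistical bounds}

The following lemma is the only probabilistic input. It is not used for Theorem~\ref{thm:key}.

\begin{lemma}\label{lem:poisson}
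In the setting of Theorem~\ref{thm:key}, let $\btau$ and $\ol\cM$ be deterministic, and let $\cY$ have independent Poisson entries with means $O(H)$. Let $p\ge n_1+n_2+n_3$. With probability at least $1-e^{-p}$, for every admissible initializer and every $R$,
\[
\frac1N\|\cM^{(R)}_{\btau}-\ol\cM\|^2\preceq d(x_R)^2\preceq\frac p{NH}+\|\E\cZ\|^2+(1-\kappa)^R.
\]
\end{lemma}

\begin{proof}
Put $\omega=\sqrt{p/(NH)}$. For $j=1,2,3$, define
\[
\Lambda_j=\sup\big\{|\langle\cY-\E\cY,\ba_1\otimes\ba_2\otimes\ba_3\rangle|:\ \max_k\|\ba_k\|_\infty\le1,\ \|\ba_j\|\le\omega\sqrt{n_j}\big\}.
\]
Each $\ba_k$ ranges over the unit ball of a norm on $\R^{n_k}$. By comparison of volumes, this ball has a $1/4$-net in its own norm with at most $9^{n_k}$ points. By trilinearity, $\Lambda_j$ is at most $\frac34\Lambda_j$ plus the maximum over the nets.

For a fixed triple, the entries $u_\iota$ of $\ba_1\otimes\ba_2\otimes\ba_3$ satisfy $|u_\iota|\le1$ and $\sum u_\iota^2\le\omega^2N$. Since $e^u-1-u\le u^2$ on $[-1,1]$,
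\[
\log\E\exp\Big\{\pm\sum_\iota u_\iota(y_\iota-\E y_\iota)\Big\}=\sum_\iota(e^{\pm u_\iota}-1\mp u_\iota)\,\E y_\iota\le CH\omega^2N=Cp.
\]
Markov's inequality and a union bound over at most $6\cdot9^p$ events give $\max_j\Lambda_j\le Cp$ with probability at least $1-e^{-p}$.

Now let $x\in\cC$ and $v\in2\cC$. Expanding the cores writes $\sqrt ND\Phi(x)v$ as a sum of $4r_1r_2r_3$ tensors $\ba_1\otimes\ba_2\otimes\ba_3$. In each of them $\max_k\|\ba_k\|_\infty\le C$, and $\|\ba_j\|\le C\|v\|\sqrt{n_j}$ for some $j$; the core entry is absorbed into $\ba_1$. Divide that $\ba_j$ by $\max\{\|v\|/\omega,1\}$ and all three vectors by $C$. Since $\cZ-\E\cZ=(\cY-\E\cY)/(\sqrt NH)$, we obtain
\[
|\langle\cZ-\E\cZ,D\Phi(x)v\rangle|\le\frac{Cp}{NH}\max\{\|v\|/\omega,1\}=C\omega\max\{\|v\|,\omega\}.
\]
Also $|\langle\E\cZ,D\Phi(x)v\rangle|\le C\|\E\cZ\|\|v\|$ by (F1). So $\eps=C(\omega+\|\E\cZ\|)$ satisfies \eqref{eq:noise}, and \eqref{eq:dist} applies.
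\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pca}]
This is the case $\lambda_0=1$ with $n_3$ intervals of length $I$. Apply Lemma~\ref{lem:poisson} with $\E\cZ=0$ and $p=n_1+n_2+n_3$.
\end{proof}

The two network targets must first be normalized. If $\boldsymbol\Gamma=\bW^\top\bW/n_3$ is invertible, then
\begin{equation}\label{eq:renorm}
[\cS^*;\bU^*,\bV^*,\bW]=[\cS^*\times_3\boldsymbol\Gamma^{1/2};\ \bU^*,\ \bV^*,\ \bW\boldsymbol\Gamma^{-1/2}].
\end{equation}
For $\bW=\bW^*_{\bdel}$, the function $\bw^*$ is nonconstant on fewer than $K_0$ grid intervals, so $\boldsymbol\Gamma=\bI+O(K_0/L)$. Its eigenvalues thus lie in $[1/4,4]$ when $K_0/L$ is below a small constant. For $\bW=\bW^*_{\bet}$, the identity $\sum_k(\eta_k-\eta_{k-1})\bw_k^*{\bw_k^*}^\top=T\bI$ places the eigenvalues in $[(K_0d_{\max})^{-1},(K_0d_{\min})^{-1}]$. In both cases, \eqref{eq:slack} shows that the right side of \eqref{eq:renorm} meets the hypotheses of Theorem~\ref{thm:key}.

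\begin{proof}[Proof of Theorem~\ref{thm:init}]
Both tensors have bounded entries, so we may assume that $K_0/L$ is small. Apply Lemma~\ref{lem:poisson} with $H=T/L$ and $p=n_1+n_2+L$, noting that $NH=n_1n_2T$. The tensor $\E\cZ$ has entries $O(N^{-1/2})$, and fewer than $K_0$ of its $L$ time slices are nonzero. Hence $\|\E\cZ\|^2\preceq K_0/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:part}]
Write $r=r_{nT}$ and $\nu=\nu_{nT}$, so that $K_0/L\preceq r\prec1/K_0$. By the preceding proof, $d(x_{R_1})^2\preceq r$ with probability tending to one. We work on this event, with $n$ large. The matrix $\widehat\bW^\top\widehat\bW/L=\bI+O(\sqrt r)$ is then invertible, and (F3) gives
\[
\|\widetilde\bW-\bW^\circ\|^2\preceq Lr,\qquad\bW^\circ=\bW^*_{\bdel}\boldsymbol\Gamma^{-1/2}\bO,
\]
for some orthogonal $\bO$. The rows of $\bW^\circ$ are constant on $K_0$ blocks of lengths $\asymp L/K_0$. These blocks end at $b_k=\lceil L\eta_k/T\rceil$, and the jumps between them have norm at least $\rho/2$.

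Let $\bF$ be the matrix whose rows are the fitted block means in \eqref{eq:seg}. Comparison with the blocks of $\bW^\circ$ gives
\[
L^{-1}\|\widetilde\bW-\bF\|^2+\nu\widehat K\le Cr+\nu K_0.
\]
Since $r\prec\nu$, the integer $m=K_0-\widehat K$ is nonnegative, and
\begin{equation}\label{eq:fit}
\|\bF-\bW^\circ\|^2\preceq L(r+\nu m).
\end{equation}

Let $q\ge1$ be an integer no larger than half the shortest block length of $\bW^\circ$. The windows $\{b_k-q+1,\dots,b_k+q\}$, $1\le k<K_0$, are disjoint. If $\widehat\cP$ does not cut a window, then $\bF$ is constant on it, and the window contributes at least $q\rho^2/8$ to the left side of \eqref{eq:fit}.

First take $q\asymp L/K_0$. At least $m$ windows are uncut, so $m/K_0\preceq r+\nu m$. Since $r,\nu\prec1/K_0$, this forces $m=0$. Next take $q=\lceil C'Lr\rceil\prec L/K_0$, with $C'$ a large constant. By \eqref{eq:fit}, each of the $K_0-1$ windows now contains one of the $K_0-1$ cuts. Hence $|\widehat\eta_k-\eta_k|\le(q+1)T/L\preceq Tr$ for all $k$.
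\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:final}]
Write $r=r_{nT}$. Let $\Pi$ be the deterministic family of partitions $\btau$ with $K_0$ intervals, endpoints on the grid $\bdel$, and $\|\btau-\bet\|_\infty\le CTr$. By Theorem~\ref{thm:part}, $\widehat\bet\in\Pi$ with probability tending to one. Each endpoint has at most $1+2CLr$ possible values, so $\log|\Pi|\preceq K_0Lr$.

Fix $\btau\in\Pi$ and take $\ol\cM=\cM^*_{\bet}$. Since $r\prec1/K_0$, the intervals of $\btau$ have lengths of order $H=T/K_0$. On the $k$th interval, $\bw^*(t)=\bw_k^*$ outside a set of length $O(Tr)$. So the entries of $\E\nabla l(\ol\cM;\btau)$ are $O(Tr)$, and $\|\E\cZ\|\preceq Tr/H=K_0r$.

Apply Lemma~\ref{lem:poisson} with $p=n_1+n_2+K_0+\log|\Pi|$. With probability at least $1-e^{-n_1}$, its conclusion holds for all $\btau\in\Pi$ at once, and hence for $\widehat\bet$ whenever $\widehat\bet\in\Pi$. Finally, $L/(n^2T)\preceq r$ by \eqref{eq:r}, so
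\[
\frac p{NH}\preceq\frac{n+K_0+K_0Lr}{n^2T}\preceq\frac1{nT}+\frac{K_0}{n^2T}+K_0r^2.\qedhere
\]
\end{proof}

\section*{Appendix C: The initializer cannot be arbitrary}

Let $n_1=n_2=n_3=n$ be even, and let all intervals have length $H=n$. Take all ranks equal to one, $\lambda_0=1$, $\gamma=NH$, $c_\cS=c_1=c_2=c_3=2$ and $\theta_{ij}(t)\equiv1$. Let $\ol\cM$, its core and its factors have all entries equal to one. Then $\E\|\cZ\|^2=e/n$ and $\xi_{\btau}(\ol\cM)/(\sqrt NH)\le\|\cZ\|$, so the printed hypotheses of Theorem 1 of \citet{ZW} hold.

Start from the normalized point with $\cS=0$, $\bU=(1,-1,\dots,1,-1)^\top$ and $\bV=\bW=(1,\dots,1)^\top$. At this point, $w$ in \eqref{eq:split} consists of a constant tensor and three zeros. The entries of every tensor $D\Phi(x_0)v$ sum to zero, so $g=0$ at $x_0$.

By (F1) and (F2), $g$ is a $C$-Lipschitz function of $x\in\cC$. Projection is nonexpansive, and therefore
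\[
\|x_{s+1}-x_0\|\le C\|x_s-x_0\|+C\|\cZ\|.
\]
For $R=\lfloor\log\log n\rfloor$, it follows that $\|x_R-x_0\|\le C^R\|\cZ\|\to0$ in probability. The left side of \eqref{eq:main} thus tends to $\|\ol\cX\|^2=1$ in probability. The right side tends to zero for any constants $C$ and $\kappa\in(0,1)$. This proves the claim in Remark~\ref{rk:init}.

\end{document}
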